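# The Consensus Value under Non-Instantaneous Reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time consensus systems converge when their interactions are reciprocated over successive time windows of bounded total weight. We ask how far the lateness of this reciprocation can move the consensus value. Suppose that the integrated weights are cut-balanced with ratio $K$, and that each window has total weight at most $m$, each pair being counted in its heavier direction. We show that the Lyapunov function for instantaneous cut-balance with ratio $Ke^m$ is then monotone from window to window. This ratio is optimal for three or more agents. For $K=1$ we determine exactly which weighted averages the agents can agree on. If one only bounds the unreciprocated influence across each cut by $C$, the consensus value obeys the same bounds with ratio $(K+1)e^C-1$, which is optimal for $K>1$. We apply these results to averaging over time-division links.

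## I. Introduction

This paper concerns the limits of the consensus system
$$\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\,\big(x_j(t)-x_i(t)\big),\tag{1}$$
in which agent $i$ is drawn toward agent $j$ with a time-varying weight $a_{ij}(t)\ge0$. When the weights are symmetric at every instant, the average of the $x_i$ is constant, and it is the only value on which the agents can agree. This is what makes (1) useful for distributed averaging.

Often, however, an influence is returned only after some time. Martin and Hendrickx [1] proved that this does not compromise convergence, provided that a bounded amount of interaction occurs before the return. It can still change the limit. One may expect the change to be minor when every influence is returned in full after a short delay. We show that it can be exactly as large as the change caused by a permanent asymmetry of the weights, and we compute the equivalent asymmetry.

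The main proof separates the agents into a low and a high group. We bound what the first group gains during a window and what the second loses. Both bounds involve the highest value reached in the low group, and this quantity cancels when they are compared.

After reviewing related work, we state the results in Section II. Section III gives examples, including those showing that our constants are optimal. Section IV treats an application. The remaining proofs are in Section V, and Section VI lists open questions.

### State of the art

Hendrickx and Tsitsiklis [2] proved that (1) converges under *cut-balance* with ratio $K\ge1$, meaning that
$$\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t)\tag{2}$$
for all times $t$ and sets $S$. They showed that a geometrically weighted sum of the sorted values is monotone, and we use the same function. Martin and Girard [3] allowed $K$ to grow slowly. In discrete time, Bolouki and Malhamé [4] used such functions for balanced asymmetric chains. Touri and Nedić [5] bounded from below the influence of each agent in cut-balanced chains with uniformly positive diagonals. Chazelle [6] found the optimal lower bound on the nonzero entries of products of stochastic matrices with symmetric support, positive diagonal and uniformly positive nonzero entries.

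In [1], condition (2) is only required after integration over successive windows, with each integrated weight at most $M$. The estimates there make the sampled system cut-balanced with ratio $Kn^2e^{2nM}$. This suffices for convergence. It does not locate the limit near the average, even for $K=1$ and $M\to0$.

Later work treats window conditions in discrete time [7] and with communication delays [8]. The closest result on the limit is due to Parasnis, Franceschetti and Touri [9]. Under a bound on the integrated weights, they show that all agents retain a uniformly positive social power if and only if the integrated form of (2) holds up to an additive constant. Their lower bound is stated as an existence result.

For random updates that preserve the average in expectation, the error is small under mild conditions [10]. On the other hand, it is known in physics that periodic modulation of transition rates can pump probability [11], and our examples are pumps of this kind. We know of no earlier sharp bound on the bias caused by late reciprocation.

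### Late reciprocation

Suppose that agent 1 is attracted by agent 2 with integrated weight $m$, and that agent 2 is afterwards attracted by agent 1 with the same weight. The first move shrinks their distance by a factor $e^{-m}$, so the second move is $e^m$ times shorter. The pair thus behaves as if its weights were in the ratio $e^m$.

In a network, much more can happen before an influence is returned. A displacement can be copied by other agents or erased by them. Agents can overtake each other, and influence can come back through a cycle. The question is whether these effects can together do worse than a single pair.

### Contributions

For windows of total weight at most $m$ that are balanced with ratio $K$, we prove that the equivalent ratio is at most $Ke^m$, whatever the number of agents (Theorem 1). For $K=1$, exchanges between single pairs are therefore extremal, and we obtain the exact set of possible limits (Theorem 2).

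Under the link-by-link bound $M$ of [1], lateness multiplies the largest possible ratio between two agents' influences by $e^{\Theta(n^2M)}$ (Theorem 3). Under the condition of [9], we give an explicit bound on the influences, which is optimal when $K>1$ (Theorem 4).

## II. Problem Statement and Main Results

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. The weights are non-negative and locally integrable, with $a_{ii}=0$, and (1) is understood in its integral form. Its solutions are $x(t)=\Phi(t)x(0)$, where $\Phi(t)$ is a stochastic matrix.

We say that the system has *influence vector* $\pi$ if $\Phi(t)\to\mathbf 1\pi^T$. All agents then converge to the *consensus value* $\pi^Tx(0)$. The *spread* of $\pi$ is $\max_i\pi_i/\min_i\pi_i$. Our problem is to determine which influence vectors can occur.

Let $0=t_0<t_1<\cdots$ tend to infinity. We call $[t_p,t_{p+1}]$ a *window* and write $w_{ij}(p)=\int_{t_p}^{t_{p+1}}a_{ij}(t)\,dt$.

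**Assumption 1 (Integral reciprocity [1]).** There is $K\ge1$ such that, for all $p$ and $S\subseteq\mathcal N$,
$$\sum_{i\in S,\,j\notin S}w_{ij}(p)\le K\sum_{i\in S,\,j\notin S}w_{ji}(p).$$

For $K=1$, this says that in each window every agent exerts as much weight as it receives. We consider two ways of limiting the amount of interaction in a window. The second is the one used in [1].

**Assumption 2 (Bound on the total weight).** There is $m>0$ such that $\sum_{i<j}\max\{w_{ij}(p),w_{ji}(p)\}\le m$ for all $p$.

**Assumption 3 (Bound on each weight).** There is $M>0$ such that $w_{ij}(p)\le M$ for all $i,j,p$.

By [1, Theorem 1], Assumption 1 together with either bound implies convergence. The limit is a consensus, so that an influence vector exists, if the links with $\int_0^\infty a_{ij}=\infty$ form a connected graph.

For $\kappa\ge1$, define
$$g_l(\kappa)=\frac{\kappa^{l-1}}{1+\kappa+\dots+\kappa^{n-1}},\qquad V_\kappa(x)=\sum_{l=1}^n g_l(\kappa)\,x_{(l)},$$
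where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted entries of $x$. Let $\mathcal P(\kappa)$ be the set of probability vectors $\pi$ such that
$$\sum_{i\in S}\pi_i\ \ge\ g_1(\kappa)+\dots+g_{|S|}(\kappa)\qquad\text{for all }S\subseteq\mathcal N.\tag{3}$$
By Rado's theorem [12], $\mathcal P(\kappa)$ is the convex hull of the permutations of $g(\kappa)$. Its elements have spread at most $\kappa^{n-1}$.

Our main result is proved in Section V-A.

**Theorem 1.** *Under Assumptions 1 and 2, let $\kappa=Ke^m$. Then $V_\kappa(x(t_p))$ is non-increasing in $p$ along every trajectory, and the influence vector, if it exists, belongs to $\mathcal P(\kappa)$.*

*If $n\ge3$, the monotonicity statement is false for every $\kappa\in[1,Ke^m)$. For every $n$, the supremum of the spread over these systems lies between $e^{-m/2}(Ke^m)^{n-1}$ and $(Ke^m)^{n-1}$.*

When the reciprocation is exact, the conditions (3) describe the possible limits completely.

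**Theorem 2.** *For $m>0$ and a probability vector $\pi$, the following are equivalent.*

*a) $\pi$ is the influence vector of a system satisfying Assumption 1 with $K=1$ and Assumption 2.*

*b) $\pi$ is the influence vector of a system satisfying the instantaneous condition (2) with ratio $e^m$.*

*c) $\pi\in\mathcal P(e^m)$.*

*In (a), one may require each window to involve a single pair, with $w_{ij}=w_{ji}$.*

In particular, the consensus values that these systems can reach from $x(0)$ form exactly the interval $[-V_{e^m}(-x(0)),\,V_{e^m}(x(0))]$.

Assumption 3 implies Assumption 2 with $m=\binom n2M$. Using Theorem 1 in this way loses a factor of order $n$ in the exponent, as the next result shows.

**Theorem 3.** *Under Assumptions 1 and 3, the first paragraph of Theorem 1 holds with*
$$\kappa=\min\{Ke^{4D},\ 1+Ke^{2D}\},\qquad D=(n-1)M.$$
*The supremum $R$ of the spread over these systems satisfies*
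$$K^{n-1}e^{(n-1)^2M/2}\ \le\ R\ \le\ K^{n-1}e^{4(n-1)^2M}.$$

Finally, we remove the windows and only limit the influence that has not been returned. This is the approximate reciprocity of [9], imposed here between any two times.

**Assumption 4 (Bounded unreciprocated influence).** There are $K\ge1$ and $C\ge0$ such that, for all $0\le s\le t$ and $S\subseteq\mathcal N$,
$$\int_s^t\sum_{i\in S,\,j\notin S}a_{ij}\ \le\ K\int_s^t\sum_{i\in S,\,j\notin S}a_{ji}+C.$$

**Theorem 4.** *Under Assumption 4, let $\kappa=(K+1)e^C-1$. Then $\frac1n\Phi(t)^T\mathbf 1\in\mathcal P(\kappa)$ for all $t$, and the influence vector, if it exists, belongs to $\mathcal P(\kappa)$. If $K>1$, the influence vectors of these systems are dense in $\mathcal P(\kappa)$.*

For $K>1$, the optimal lower bound on the influence of an agent is thus $(\kappa-1)/(\kappa^n-1)$.

**Remark 1.** As in [1], [2], the bounds on trajectories also apply to state-dependent weights. It suffices that the assumptions hold for the weights evaluated along the solution considered.

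## III. Examples

We say that *$i$ listens to $j$ with weight $w$* if $a_{ij}=1$ during a time $w$ while all other weights vanish. This moves $x_i$ a fraction $1-e^{-w}$ of the way to $x_j$.

### A. Agents taking turns

In a *turn* of the ordered pair $(i,j)$, agent $i$ listens to $j$ with weight $m$, and then $j$ listens to $i$ with weight $m$. A turn is a window satisfying Assumptions 1 and 2 with $K=1$. Let $q=e^{-m}$. If the initial distance is $d$, then $i$ moves by $(1-q)d$, agent $j$ moves by $q(1-q)d$, and the final distance is $q^2d$.

*Example 1.* Let the pairs $(1,2),(2,3),\dots,(n-1,n)$ take turns periodically. Each turn preserves $g(e^m)^Tx$, so the influence vector is $g(e^m)$.

Take $n=100$ and $m=0.1$, with the first fifty agents at $0$ and the others at $1$. The consensus value is $1/(1+e^{-5})\approx0.993$. Reversing the order inside each turn leaves all the $w_{ij}(p)$ unchanged and gives approximately $0.007$.

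*Example 2.* On an infinite chain, the same bias can prevent convergence. Index the agents by $\mathbb Z$. The pairs $\{k,k+1\}$ with $k$ even take a turn simultaneously, then those with $k$ odd, and so on. In each pair, the agent whose index is closer to $0$ listens first.

Put $d_k=q^{\min(|k|,|k+1|)}$. Start with $x_{k+1}-x_k=d_k$ for even $k$ and $x_{k+1}-x_k=q^2d_k$ for odd $k$. During the even turns, each agent $l$ moves toward its partner by $(1-q)q^{|l|}$. The even gaps become $q^2d_k$ and the odd gaps become $d_k$. The odd turns then undo these moves.

This trajectory is periodic and non-constant, and it is bounded since $\sum_kd_k<\infty$. The convergence theorems of [1] therefore do not extend to infinite chains, even with bounded periodic weights and exact pairwise reciprocation.

### B. Nested exchanges and optimality of the constants

We now let an exchange take place while others are still open. For $1\le r<n$, choose $\alpha>0$ and $\mu\ge0$, with $\mu=0$ if $r=1$. The window $W_r(\alpha,\mu)$ has four phases, of which the first and last are empty if $r=1$.

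1. One after the other, the agents $l<r$ listen to $r$, each with weight $\mu/(r-1)$.
2. Agent $r+1$ listens to $r$ with weight $\alpha$.
3. Agent $r$ listens to $r+1$ with weight $\alpha/K$.
4. Agent $r$ listens successively to each $l<r$ with weight $\mu/(r-1)$.

Here $w_{ij}\le Kw_{ji}$ for all $i,j$, so Assumption 1 holds. The total weight is $\alpha+\mu$. Define
$$c=1-e^{-\alpha},\qquad \rho=e^{\mu}\,\frac{e^\alpha-1}{1-e^{-\alpha/K}}\ \ge\ Ke^{\mu+\alpha/2}.\tag{4}$$
The inequality uses $1-e^{-\alpha/K}\le\alpha/K$ and $e^\alpha-1\ge\alpha e^{\alpha/2}$. For $K=1$ we have $\rho=e^{\mu+\alpha}$.

Start from $x_1=\dots=x_r=0$ and $x_{r+1}=1$. Phase 1 has no effect, while phase 4 multiplies the displacement of $r$ by $e^{-\mu}$. The window ends with
$$x_1=\dots=x_{r-1}=0,\qquad x_r=e^{-\alpha-\mu}(1-e^{-\alpha/K})=\frac c\rho,\qquad x_{r+1}=1-c,\tag{5}$$
and $c/\rho<1-c$.

**Proposition 5.** *For each $r<n$, fix a window $W_r(\alpha_r,\mu_r)$, with ratio $\rho_r$ given by (4). Let $\pi$ be the probability vector with $\pi_r=\rho_r\pi_{r+1}$ for all $r<n$. Then $\pi$ is a limit of influence vectors of systems made of copies of these windows, each used infinitely often.*

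*Proof.* Let $\Psi_r$ be the transition matrix of the $r$th window. Let $\mathcal M$ be the closure of the set of finite products of the $\Psi_r$, including the identity. It is closed under multiplication.

Write $\Pi_r=\pi_1+\dots+\pi_r$. Let $E_r$ be the matrix that replaces each of $x_1,\dots,x_r$ by $\sum_{l\le r}\pi_lx_l/\Pi_r$ and leaves the other entries unchanged. We show by induction that $E_r\in\mathcal M$, starting from $E_1=I$.

By (5), $E_r\Psi_r$ maps the values $(0,\dots,0,1)$ of the first $r+1$ agents to $(b,\dots,b,1-c)$, where
$$b=\frac{\pi_r}{\Pi_r}\frac c{\rho_r}=\frac{c\,\pi_{r+1}}{\Pi_r}.$$
It also preserves agreement among these agents and does not involve the others. On states with $x_1=\dots=x_r$, it therefore preserves $\sum_{l\le r+1}\pi_lx_l$ and multiplies $x_{r+1}-x_r$ by $1-b-c\in(0,1)$. Hence $(E_r\Psi_r)^NE_r\to E_{r+1}$ as $N\to\infty$, which completes the induction.

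Some finite sequence of windows thus has a transition matrix $\Psi$ arbitrarily close to $E_n=\mathbf 1\pi^T$. Follow it by the periodic repetition of all $n-1$ windows, which has an influence vector $\nu$ by [1, Theorem 1]. The combined system has influence vector $\Psi^T\nu$, which is arbitrarily close to $\pi$. ∎

## IV. Application to Averaging over Time-Division Links

Consider $n$ devices that share a channel, so that only one directed link is active at a time. Time is divided into frames. In each frame, a scheduler selects some pairs and activates both links of each selected pair for one slot each, in any order. The product of the gain and the slot duration is $M$. We require the pairs selected infinitely often to form a connected graph.

Assumptions 1 and 3 hold with $K=1$, and the devices reach consensus. Let $\varepsilon(n,M)$ be the supremum, over schedules and $x(0)\in[0,1]^n$, of the distance between the consensus value and the initial average. Let $\varepsilon_1(n,M)$ be the same quantity when each frame contains a single pair.

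**Proposition 6.** *For all $n\ge2$, $M>0$ and integers $1\le s<n$,*
$$\varepsilon_1=\max_{0\le k\le n}\left(\frac kn-\frac{e^{kM}-1}{e^{nM}-1}\right),\qquad 1-e^{-s^2M/2}-\frac sn\ \le\ \varepsilon\ \le\ 4(n-1)^2M.$$
*Let $n\to\infty$, with $M$ depending on $n$. Then $\varepsilon_1\to0$ if and only if $nM\to0$, whereas $\varepsilon\to0$ if and only if $n^2M\to0$. If $n^2M\to\infty$, then $\varepsilon\to1$.*

*Proof.* For an influence vector $\pi$, the largest error over $x(0)\in[0,1]^n$ is
$$\max_S\Big|\frac{|S|}n-\sum_{i\in S}\pi_i\Big|=\max_S\Big(\frac{|S|}n-\sum_{i\in S}\pi_i\Big).$$
The formula for $\varepsilon_1$ follows from Theorem 1 with $m=M$ and from Example 1.

If $\pi\in\mathcal P(\kappa)$, every $\pi_i$ is at least $\kappa^{-(n-1)}/n$. The error is then at most $1-\kappa^{-(n-1)}\le(n-1)\ln\kappa$. Theorems 1 and 3 give $\varepsilon_1\le(n-1)M$ and $\varepsilon\le4(n-1)^2M$.

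For $K=1$, the windows $W_r(M,(r-1)M)$ are frames, with $\rho_r=e^{rM}$. The vector $\pi$ of Proposition 5 is decreasing and satisfies $\pi_{r+s}\le\lambda\pi_r$ for all $r\le n-s$, where $\lambda=e^{-s^2M/2}$. Summing over $r$ gives $\sum_{r>s}\pi_r\le\lambda$, which proves the lower bound on $\varepsilon$. If $n^2M\to\infty$, we can choose $s$ with $s/n\to0$ and $s^2M\to\infty$, so $\varepsilon\to1$.

Now take $s=\lfloor n/2\rfloor$. The first $s$ agents have total influence $P\ge s/n\ge1/3$, and the next $s$ have at most $\lambda P$. One of these totals differs from $s/n$ by at least $(1-\lambda)/6$. Hence $\varepsilon\to0$ forces $n^2M\to0$. The same argument applied to Example 1, with the agents in reverse order and $\lambda=e^{-sM}$, shows that $\varepsilon_1\to0$ forces $nM\to0$. ∎

For instance, let $M=n^{-3/2}$. In any frame, each device moves by at most a fraction $n^{-1/2}$ of the group diameter. If every exchange is completed before the next begins, the error vanishes as $n$ grows. If exchanges may be interleaved, the worst-case error tends to the full range of the data.

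## V. Proofs

### A. Proof of Theorem 1

We study one window, shifted to $[0,T]$, with transition matrix $\Psi$ and integrated weights $w_{ij}$. As in [1], we test it on states with entries $0$ and $1$.

Fix a set $S$ of size $k$, with $0<k<n$, and let $\bar S=\mathcal N\setminus S$. Let $x(t)$ be the trajectory starting at $0$ on $S$ and at $1$ on $\bar S$. It remains in $[0,1]^n$, and Gronwall's inequality gives, on $[0,T]$,
$$1-x_i(t)\ge e^{-\sum_lw_{il}}\quad(i\in S),\qquad x_j(t)\ge e^{-\sum_lw_{jl}}\quad(j\in\bar S).\tag{6}$$

Let $y_1\le\dots\le y_n$ be the sorted entries of $x(T)$. Define the gain, the loss and the highest value reached in $S$ by
$$G=\sum_{i\in S}x_i(T),\qquad L=\sum_{l>k}(1-y_l),\qquad \eta=\max_{i\in S}\max_{t\le T}x_i(t).$$
By (6), $\eta<1$. We also write
$$F=\sum_{i\in S,\,j\in\bar S}w_{ij},\qquad F'=\sum_{i\in S,\,j\in\bar S}w_{ji},\qquad m_S=\sum_{i,l\in S,\ i<l}\max\{w_{il},w_{li}\},$$
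and define $m_{\bar S}$ in the same way.

**Lemma 7.** *Let $\kappa\ge1$, and suppose that for every such $S$,*
$$\sum_{l\le k}\kappa^{l-k}y_l\le\kappa L.\tag{7}$$
*Then $V_\kappa(\Psi v)\le V_\kappa(v)$ for all $v\in\mathbb R^n$. Inequality (7) holds in particular if $G\le\kappa L$.*

*Proof.* The left side of (7) is at most $y_1+\dots+y_k\le G$, which proves the last claim. For the test trajectory, (7) gives
$$V_\kappa(x(T))-V_\kappa(x(0))=g_k\Big(\sum_{l\le k}\kappa^{l-k}y_l-\sum_{l>k}\kappa^{l-k}(1-y_l)\Big)\le0.$$

Any $v$ can be written as $v_{(1)}\mathbf 1+\sum_{k<n}(v_{(k+1)}-v_{(k)})\chi_k$, where $\chi_k$ is the indicator vector of its $n-k$ largest entries. The function $V_\kappa$ is the maximum of the linear forms given by the permutations of $g(\kappa)$. It is thus subadditive and positively homogeneous. Since $\Psi\mathbf 1=\mathbf 1$,
$$V_\kappa(\Psi v)\le v_{(1)}+\sum_{k<n}(v_{(k+1)}-v_{(k)})V_\kappa(\Psi\chi_k)\le v_{(1)}+\sum_{k<n}(v_{(k+1)}-v_{(k)})V_\kappa(\chi_k)=V_\kappa(v).\qquad∎$$

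The next two lemmas use no reciprocity. Their bounds share the factor $1-\eta$.

**Lemma 8.** *We have $\eta\le F$ and $G\le(1-\eta)(1+m_S)(e^F-1)$.*

*Proof.* For $i\in S$, let $u_i(t)=\max_{s\le t}x_i(s)$ and $\alpha_i=\sum_{j\in\bar S}a_{ij}$. Let $h=\max_{i\in S}u_i$. The functions $u_i$ and $h$ are absolutely continuous and non-decreasing, with $h(0)=0$ and $h(T)=\eta$.

Consider a time in $(0,T)$ at which they are all differentiable and (1) holds. If $x_i<u_i$, then $\dot u_i=0$. Otherwise $u_i-x_i$ is at a minimum, so $\dot u_i=\dot x_i$. In both cases,
$$\dot u_i\le\alpha_i(1-u_i)+\sum_{l\in S}a_{il}\,(u_l-u_i)^+.\tag{8}$$

We first treat the influence from $\bar S$. At such a time, choose $i$ with $u_i=h$. Then $\dot h=\dot u_i\le\alpha_i(1-h)$, and so
$$\sum_{l\in S}\alpha_l\ge\frac{\dot h}{1-h},\qquad\sum_{l\in S}\alpha_lu_l\ge\frac{h\,\dot h}{1-h}.$$
Put $\varphi=-\ln(1-\eta)$. Integrating these two inequalities gives
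$$\eta\le\varphi\le F,\qquad\int_0^T\sum_{l\in S}\alpha_l(1-u_l)\,dt\le F-\varphi+\eta.\tag{9}$$

We next treat the influence inside $S$, using
$$(u_l-u_i)^+=\int_0^\eta\mathbb 1\{u_i\le\theta<u_l\}\,d\theta.$$
Fix $\theta$. Since $u_i$ and $u_l$ are non-decreasing, we cannot have $u_i\le\theta<u_l$ at one time and $u_l\le\theta<u_i$ at another. At each level $\theta$, only one direction of the pair contributes. Therefore
$$\int_0^T\big[a_{il}(u_l-u_i)^++a_{li}(u_i-u_l)^+\big]\,dt\le\eta\max\{w_{il},w_{li}\}.$$

Summing (8) over $S$, integrating and using (9), we obtain
$$G\le\sum_{i\in S}u_i(T)\le F-\varphi+\eta+\eta\,m_S\le(1+m_S)(F-\varphi+\eta).$$
Finally,
$$F-\varphi+\eta=1+(F-\varphi)-e^{-\varphi}\le e^{F-\varphi}-e^{-\varphi}=(1-\eta)(e^F-1).\qquad∎$$

**Lemma 9.** *For $j\in\bar S$, let $F'_j=\sum_{i\in S}w_{ji}$ and $H_j=\sum_{l\in\bar S}w_{jl}$. Let $B=\sum_{j\in\bar S}e^{-H_j}(1-e^{-F'_j})$. Then*
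$$\sum_{j\in\bar S}\big(1-x_j(T)\big)\ge(1-\eta)B\qquad\text{and}\qquad L\ge(1-\eta)\min\{1,B\}.$$

*Proof.* Let $z=\mathbf 1-x$, and for $j\in\bar S$ let $\beta_j=\sum_{i\in S}a_{ji}$ and $\gamma_j=\sum_{l\in\bar S}a_{jl}$. Since $z_i\ge1-\eta$ on $S$ and $z\ge0$,
$$\dot z_j\ge(1-\eta)\beta_j-(\beta_j+\gamma_j)z_j.$$
It follows that
$$z_j(T)\ge(1-\eta)\int_0^T\beta_j(t)\,e^{-\int_t^T(\beta_j+\gamma_j)}\,dt\ge(1-\eta)\,e^{-H_j}(1-e^{-F'_j}),$$
which gives the first inequality.

The loss $L$ is the sum of $z_i(T)$ over some set of $n-k$ agents. If this set is $\bar S$, the first inequality applies. Otherwise it contains an agent of $S$, and $L\ge1-\eta$. ∎

*Proof of Theorem 1.* We have $H_j\le m_{\bar S}$, and the function $f\mapsto1-e^{-f}$ is subadditive. Lemma 9 thus yields
$$L\ge(1-\eta)\,e^{-m_{\bar S}}(1-e^{-F'}).$$
Assumption 1 gives $F\le KF'$, so $1-e^{-F}\le K(1-e^{-F'})$ by concavity. Assumption 2 gives $m_S+F+m_{\bar S}\le m$. By Lemma 8,
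$$G\le(1-\eta)\,e^{m_S+F}(1-e^{-F})\le Ke^{m_S+F+m_{\bar S}}L\le Ke^mL.$$
Lemma 7 now proves the monotonicity.

If there is an influence vector $\pi$, letting $p\to\infty$ gives $\pi^Tx(0)\le V_\kappa(x(0))$ for every $x(0)$. Taking for $x(0)$ the indicator vector of $\bar S$ gives (3).

For optimality, let $n\ge3$ and $1\le\kappa<Ke^m$. By (4), the window $W_{n-1}(\alpha,m-\alpha)$ has $\rho>\kappa$ when $\alpha$ is small. By (5), it maps $(1,\dots,1,0)$ to $(1,\dots,1,1-c/\rho,c)$, where $c<1-c/\rho$. This increases $V_\kappa$ by $g_1c\,(1-\kappa/\rho)>0$.

The upper bound on the spread follows from $\pi\in\mathcal P(Ke^m)$. For the lower bound, apply Proposition 5 to $W_1(m,0)$ and to $W_r(\alpha,m-\alpha)$ for $r\ge2$. By (4),
$$\pi_1/\pi_n\ge Ke^{m/2}\,(Ke^{m-\alpha/2})^{n-2},$$
and we let $\alpha\to0$. ∎

**Remark 2.** We have $G=\sum_{i\in S,j\in\bar S}\Psi_{ij}$ and $L\le\sum_{i\in S,j\in\bar S}\Psi_{ji}$. Under Assumptions 1 and 2, the sampled system of [1] is therefore cut-balanced with ratio $Ke^m$.

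### B. Proof of Theorem 2

A *pattern* is a choice of weights $a_{12},a_{21}$ for two agents on a bounded interval. It has *ratio* $\rho$ if its transition matrix satisfies $\psi_{12}=\rho\,\psi_{21}>0$. A *scaled copy on $(i,j)$* applies these weights, multiplied by a factor in $[0,1]$, with $i$ in the role of agent 1 and $j$ in the role of agent 2.

The following lemma uses the classical transfer argument from the theory of majorization [12].

**Lemma 10.** *Given a pattern of ratio $\rho>1$, every $\pi\in\mathcal P(\rho)$ is the influence vector of a sequence of scaled copies of that pattern.*

*Proof.* Relabel the agents so that $\pi_1\le\dots\le\pi_n$. Apply the pattern periodically on $(1,2),\dots,(n-1,n)$. Each application preserves $g(\rho)^Tx$. The transition matrix of a period is irreducible and has a positive diagonal, so its powers converge to $\mathbf 1g(\rho)^T$. Within a period, the values stay in the interval that they spanned at its start. This system thus has influence vector $\nu=g(\rho)$.

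Running a finite sequence with transition matrix $\Psi$ before a system changes its influence vector from $\nu$ to $\Psi^T\nu$. We use this to move $\nu$ to $\pi$, while maintaining
$$\nu_1+\dots+\nu_k\le\pi_1+\dots+\pi_k\qquad\text{for all }k.\tag{10}$$
This holds initially by (3).

Suppose that $\nu\ne\pi$. Let $i$ be the first index with $\nu_i\ne\pi_i$, so that $\nu_i<\pi_i$. Let $j>i$ be the first index with $\nu_j>\pi_j$. Transfer $\delta=\min\{\pi_i-\nu_i,\nu_j-\pi_j\}$ from $\nu_j$ to $\nu_i$. Afterwards $\nu_l\le\pi_l$ for all $l<j$, and the partial sums with $k\ge j$ are unchanged, so (10) still holds. One more coordinate agrees with $\pi$, so finitely many transfers suffice.

It remains to realize one transfer. Since $\nu_i+\delta\le\pi_i\le\pi_j\le\nu_j-\delta$, we have $\nu_i+\delta\le(\nu_i+\nu_j)/2$. Run $N$ copies of the pattern on $(j,i)$ before the current system. This changes only $\nu_i$ and $\nu_j$, and it preserves their sum. As $N\to\infty$, the new $i$th entry tends to
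$$\frac{\rho}{1+\rho}(\nu_i+\nu_j)>\nu_i+\delta.$$
Fix $N$ for which it exceeds $\nu_i+\delta$, and scale all $N$ copies by $\theta\in[0,1]$. The entry is continuous in $\theta$ and equals $\nu_i$ at $\theta=0$. For some $\theta$, it equals $\nu_i+\delta$. ∎

*Proof of Theorem 2.* Theorem 1 shows that (a) implies (c). A system as in (b) satisfies Assumption 1 with ratio $e^m$ for any choice of windows. These can be chosen with arbitrarily small total weight, so Theorem 1 also shows that (b) implies (c). This second implication follows from [2] as well.

A turn is a pattern of ratio $e^m$. So is the pattern $a_{12}=e^m$, $a_{21}=1$ on $[0,1]$. Their scaled copies satisfy the conditions in (a) and (b), respectively. By Lemma 10, (c) implies both. ∎

### C. Proof of Theorem 3

We keep the notation of Section V-A. All row and column sums of $(w_{ij})$ are now at most $D$, so $1-\eta\ge e^{-D}$ by (6). From $1-e^{-f}\ge fe^{-f}$ and $H_j+F'_j\le D$, we get $B\ge e^{-D}F'\ge e^{-D}F/K$. Lemmas 8 and 9 then give
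$$Ke^{2D}L\ge\min\{1,F\}\ge\eta.$$

First take $\kappa=1+Ke^{2D}$. Since $y_l\le\eta$ for $l\le k$,
$$\sum_{l\le k}\kappa^{l-k}y_l\le\frac{\kappa}{\kappa-1}\,\eta\le\kappa L,$$
which is (7). If $D>1/2$, this value of $\kappa$ is the smaller of the two in the statement.

It remains to treat $\kappa=Ke^{4D}$ when $D\le1/2$. By (6), the agents of $S$ then end below $1/2$ and the others end above $1/2$. Hence, by Lemma 9,
$$L=\sum_{j\in\bar S}\big(1-x_j(T)\big)\ge e^{-2D}F/K.$$
Integrating (8) gives $u_i(T)\le\sum_{j\in\bar S}w_{ij}+\sum_{l\in S}w_{il}u_l(T)$. Summing over $i\in S$ and using the bound on the column sums, we obtain
$$G\le\sum_{i\in S}u_i(T)\le\frac F{1-D}\le e^{2D}F\le Ke^{4D}L.$$

Lemma 7 applies in both cases. The inclusion $\pi\in\mathcal P(\kappa)$ follows as in Section V-A and gives the upper bound on $R$.

For the lower bound, the windows $W_r(M,(r-1)M)$ satisfy Assumptions 1 and 3. By (4), their ratios satisfy $\rho_r\ge Ke^{(r-1/2)M}$. Proposition 5 gives
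$$R\ge\prod_{r=1}^{n-1}\rho_r\ge K^{n-1}e^{(n-1)^2M/2}.\qquad∎$$

### D. Proof of Theorem 4

We use the classical representation of (1) by the voter model [13]. Comparing the number of agents of one type with a gambler's ruin is also a familiar idea, used for example for fixed graphs in [14].

*The inclusion.* Fix $\bar t$, and replace all the weights $a_{ij}$, $i\ne j$, by $1$ after time $\bar t$. Assumption 4 still holds. The modified system has influence vector $\pi=\frac1n\Phi(\bar t)^T\mathbf 1$, and we prove (3) for this vector.

Let $Z_t\subseteq\mathcal N$ be the Markov jump process with $Z_0=S$ and the following rates. An agent $i\notin Z_t$ joins at rate $\sum_{j\in Z_t}a_{ij}(t)$, and an agent $i\in Z_t$ leaves at rate $\sum_{j\notin Z_t}a_{ij}(t)$. The rates are locally integrable, so the process is well defined. Its forward equation gives, for almost all $t$,
$$\frac d{dt}\mathbb P(i\in Z_t)=\sum_ja_{ij}(t)\big(\mathbb P(j\in Z_t)-\mathbb P(i\in Z_t)\big).$$
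These probabilities thus solve (1), and they converge to $\sum_{j\in S}\pi_j$.

Condition on the history up to a time $s$ that is either $0$ or a jump time, and suppose that the current set $Z$ is non-empty and proper. Put
$$U(t)=\int_s^t\sum_{i\in Z,\,j\notin Z}a_{ji},\qquad U'(t)=\int_s^t\sum_{i\in Z,\,j\notin Z}a_{ij}.$$
We have $U(t)\to\infty$, so another jump occurs almost surely. Assumption 4 gives $U'\le KU+C$. The probability that the next jump adds an agent is therefore
$$\int_s^\infty\dot U\,e^{-U-U'}\,dt\ \ge\ e^{-C}\int_s^\infty\dot U\,e^{-(K+1)U}\,dt=\frac{e^{-C}}{K+1}=\frac1{1+\kappa}.\tag{11}$$
This bound is uniform, so the process is almost surely absorbed at $\emptyset$ or $\mathcal N$ after finitely many jumps. Consequently, $\sum_{j\in S}\pi_j$ is the probability of absorption at $\mathcal N$.

Let $f(k)=g_1(\kappa)+\dots+g_k(\kappa)$, with $f(0)=0$ and $f(n)=1$. From a set of size $k$, a jump either increases $f(|Z|)$ by $\kappa g_k$ or decreases it by $g_k$. By (11), the successive values of $f(|Z|)$, stopped at absorption, form a bounded submartingale. The probability of absorption at $\mathcal N$ is thus at least $f(|S|)$, which is (3).

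Since $\mathcal P(\kappa)$ is closed, letting $\bar t\to\infty$ proves the claim for the influence vector of the original system.

*Density.* Let $K>1$, and consider the pattern with the following three phases.

1. Set $a_{12}=1$ and $a_{21}=0$ during a time $C$.
2. Set $a_{12}=K$ and $a_{21}=1$ during a time $\tau$.
3. Set $a_{12}=a_{21}=1$ during a time $C/(K-1)$.

The running integral $b(t)$ of $a_{12}-Ka_{21}$ rises from $0$ to $C$, stays constant, and returns to $0$. Moreover, $a_{21}-Ka_{12}\le0$ throughout.

Take any sequence of scaled copies and any set $S$. Let $b_S$ be the correspondingly scaled function $b$ during the copies on pairs $(i,j)$ with $i\in S$ and $j\notin S$, and let $b_S=0$ at other times. Then $b_S$ is locally absolutely continuous, takes values in $[0,C]$, and satisfies
$$\sum_{i\in S,\,j\notin S}(a_{ij}-Ka_{ji})\le\dot b_S$$
almost everywhere. Hence Assumption 4 holds.

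Starting from $(1,0)$, phase 1 leads to $(e^{-C},0)$. Phase 2 preserves $x_1+Kx_2$, so as $\tau\to\infty$ both values tend to $e^{-C}/(K+1)=1/(1+\kappa)$. Phase 3 preserves agreement. Thus $\psi_{21}\to1/(1+\kappa)$ and $\psi_{12}\to\kappa/(1+\kappa)$, and the ratio $\rho_\tau$ of the pattern tends to $\kappa>1$.

By Lemma 10, every point of $\mathcal P(\rho_\tau)$ is an influence vector when $\tau$ is large. The vertices of this polytope converge to those of $\mathcal P(\kappa)$, which proves density. ∎

## VI. Conclusion

We have measured the effect of late reciprocation on the consensus value by an equivalent ratio of instantaneous asymmetry. With windows of total weight at most $m$, this ratio is at most $Ke^m$. With unreciprocated influence at most $C$, it is at most $(K+1)e^C-1$. The resulting polytope is exactly the set of influence vectors in the first case when $K=1$, and is its closure in the second case when $K>1$.

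Three questions remain open. For $K>1$, Theorem 1 determines the growth rate of the spread with $n$, but we have not determined the exact set of influence vectors. For $K=1$ and $C>0$, the construction used in Theorem 4 is unavailable, and the optimal ratio may be smaller. Finally, the coefficient of $(n-1)^2M$ in Theorem 3 is only known to lie between $1/2$ and $4$.

## References

[1] S. Martin and J. M. Hendrickx, "Continuous-time consensus under non-instantaneous reciprocity," *IEEE Trans. Automat. Control*, vol. 61, no. 9, pp. 2484–2495, 2016. arXiv:1409.8332.

[2] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, no. 1, 2013. Extended version: arXiv:1102.2361.

[3] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013. arXiv:1105.2755.

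[4] S. Bolouki and R. P. Malhamé, "Linear consensus algorithms based on balanced asymmetric chains," arXiv:1204.6093.

[5] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, no. 2, 2014. arXiv:1110.1751.

[6] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, no. 4, 2011. arXiv:1004.1447.

[7] W. Xia, G. Shi, Z. Meng, M. Cao and K. H. Johansson, "Balance conditions in discrete-time consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2017.

[8] A. V. Proskurnikov and G. C. Calafiore, "Delay robustness of consensus algorithms: Continuous-time theory," *IEEE Trans. Automat. Control*, vol. 68, no. 9, pp. 5301–5316, 2023.

[9] R. Parasnis, M. Franceschetti and B. Touri, "A Perron–Frobenius theorem for strongly aperiodic stochastic chains," arXiv:2204.00573.

[10] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, no. 8, 2013.

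[11] S. Rahav, J. Horowitz and C. Jarzynski, "Directed flow in nonadiabatic stochastic pumps," *Phys. Rev. Lett.*, vol. 101, 140602, 2008.

[12] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[13] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, no. 4, 1975.

[14] E. Lieberman, C. Hauert and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, 2005.
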